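# A Tight Converse for Finite-State Markov Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov approximation solves a combinatorial network problem by running a distributed Markov chain whose equilibrium favors good configurations. Reaching equilibrium may take exponential time. We determine what the method can guarantee earlier. We consider objectives that are weighted sums of bounded terms, with boundedly many users per term and bounded total weight per user. The designer may choose a finite state space for each user, a real-valued surrogate for each term, and a temperature, all independent of the network size. Our main result is an unconditional converse. From any integrality gap of the basic semidefinite relaxation, we build one family of networks on which every such design, from some initial state, fails to beat the gap for exponential time. For local transition rules and all but a discrete set of temperatures, it also fails from almost every groupwise random initialization. The converse is tight: up to an arbitrarily small loss per user, one design attains the gap in expected time average, within linear time, from every initial state.**

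***Index Terms*—Combinatorial optimization, distributed algorithms, Markov approximation, metastability, semidefinite programming.**

## I. Introduction

Resource allocation in a network usually comes down to discrete choices made by interacting users. Two standard examples are:

1) assigning channels to access points so that little interference remains;
2) choosing a heavy set of wireless links that can transmit together.

Chen, Liew, Shao, and Kai [1], building on the analysis of CSMA in [2], proposed Markov approximation as a general recipe for such problems. One adds an entropy term of weight $1/\beta$ to the objective. The new optimum is a Gibbs distribution, which the users realize with a time-reversible Markov chain. In equilibrium, the loss is $O(1/\beta)$ per user.

Two facts limit this guarantee: (i) the general mixing-time bound in [1] is exponential in the network size; (ii) physical constraints keep $\beta$ bounded. On the other hand, the simulations in [1] perform well long before the chain converges, and the designer has much freedom. Besides choosing the transition rates, one can apply the recipe to a reformulated problem, in which users keep auxiliary variables and optimize a surrogate objective.

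What can the best design guarantee before equilibrium? Do more memory, a lower temperature, or better rates keep improving the guarantee? Does it help to wait longer?

We answer these questions for objectives that are sums of bounded local terms, and for finite-state designs that do not grow with the network. The contributions are as follows.

1) We turn any integrality gap of the basic semidefinite program (SDP) into an explicit family of networks that traps every design, from some initial state, for exponential time. The networks do not depend on the design, and no complexity assumption is used.
2) We show that the traps are typical. For local transition rules and all but a discrete set of $\beta$, almost every groupwise random initialization leads to one.
3) We show that the converse is sharp, up to an arbitrarily small loss per user. Hence the best ratio guaranteed from all initial states is the SDP integrality ratio, for every time budget between linear and subexponential.

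Section II gives the model and the results. Section III proves the converse, and Section IV gives the matching design. Section V treats two applications, and Section VI concludes.

## II. Markov Approximation With Auxiliary States

### A. Settings

There are $n$ users, each choosing an action in $[q]=\{1,\dots,q\}$. A *network* is a finite, nonempty collection of terms. A term $e$ consists of an ordered $k$-tuple of distinct users, a weight $w_e>0$, and a payoff $P_e:[q]^k\to[0,1]$. We normalize the *load* of each user:

$$\sum_{e\ni i}w_e\le 1\quad\text{for all } i. \tag{1}$$

The total weight $W=\sum_e w_e$ is then at most $n$. The problem is

$$\mathrm{OPT}=\max_{f\in[q]^n}\sum_e w_eP_e(f_e).$$

For a set $\Lambda$ of payoffs, a $\Lambda$-network is one whose payoffs all lie in $\Lambda$.

We write $\Delta(S)$ for the distributions on a finite set $S$, $\mathrm{Ent}$ for Shannon entropy, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Functions on finite product sets are extended multilinearly to tuples of distributions.

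### B. Finite-State Designs

A *design* consists of a finite set $S$, a readout $\psi:S\to\Delta([q])$, a surrogate $U_P:S^k\to\mathbb R$ for each payoff $P$, and a constant $\beta>0$. Write $U_e=U_{P_e}$. For $x\in S^n$, let

$$H(x)=\sum_e w_eU_e(x_e),\qquad \pi(x)\propto e^{\beta H(x)},\qquad V(x)=\sum_e w_eP_e\big(\psi(x_i):i\in e\big).$$

Thus $\pi$ is the distribution prescribed in [1] for the surrogate $H$. The quantity $V(x)$ is the true expected performance when each user draws its action from $\psi(x_i)$. The original recipe is the case $S=[q]$, $U_P=P$.

User $i$ sees the local field $h_i(s)=\sum_{e\ni i}w_eU_e(s,x_{e\setminus i})$. Under a *local rule*, it moves from $s$ to $s'$ at rate $\Gamma_{ss'}(\beta h_i)$, where

$$e^{h(s)}\Gamma_{ss'}(h)=e^{h(s')}\Gamma_{s's}(h). \tag{2}$$

Each $\Gamma_{ss'}$ is locally Lipschitz, and is either everywhere positive or identically zero. The positive pairs must connect $S$. This covers the Metropolis and heat-bath rules, and the four options of [1, Sec. II-C] applied to the local field.

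More generally, a sequence of chains with $n\to\infty$ is *admissible* if $\pi$ is stationary, each jump changes $o(n)$ users, and the total jump rate is at most $e^{o(n)}$. Such chains may be nonreversible and may use global information.

### C. The Basic SDP

For $f\in[q]^k$, let $1_f\in\{0,1\}^{kq}$ be the concatenation of the indicator vectors of its entries. A feasible solution of the basic SDP [5] consists of:

1) a distribution $p_i\in\Delta([q])$ for each user;
2) a distribution $\mu_e$ on $[q]^k$ for each term, with marginals $p_i$, $i\in e$;
3) a positive semidefinite $nq\times nq$ matrix $\mathbf C$ whose principal submatrix on each term $e$ is the covariance of $1_f$ under $\mu_e$.

Let $\mathrm{SDP}\ge\mathrm{OPT}$ be the maximum of $\sum_e w_e\mathbb E_{\mu_e}P_e$. Taking infima over $\Lambda$-networks, define

$$g_\Lambda(c)=\inf\{\mathrm{OPT}/W:\mathrm{SDP}/W\ge c\},\qquad \alpha_\Lambda=\inf\{\mathrm{OPT}/\mathrm{SDP}:\mathrm{SDP}>0\}.$$

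### D. Main Results

**Theorem 1:** Fix a network $I$ with $n_0$ users and $\theta\in(0,1)$. There are networks $J_N$, using only the payoffs of $I$, whose users form $n_0$ groups of size $N+O(1)$, such that

$$W(J_N)=N\,W(I),\qquad \mathrm{OPT}(J_N)\ge\theta N\,\mathrm{SDP}(I),$$

and the following holds for every design and every $\varepsilon>0$. Call a trajectory on $J_N$ *$\kappa$-trapped* if

$$V(x_t)\le N(\mathrm{OPT}(I)+\varepsilon)\quad\text{for all } t\le e^{\kappa N}.$$

a) There is $\kappa>0$ such that, for every admissible sequence of chains and all large $N$, some initial state gives a $\kappa$-trapped trajectory with probability at least $1-e^{-\kappa N}$.

b) Suppose $\beta$ lies outside an exceptional set, which depends only on $I$ and the surrogates and is finite in every bounded interval. Fix a local rule. Let the users start independently, those in group $i$ with law $\lambda_i$. For every $\lambda$ in an open subset of $\Delta(S)^{n_0}$ of full Lebesgue measure, there is $\kappa>0$ such that the trajectory is $\kappa$-trapped with probability tending to one.

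**Theorem 2:** For all $q,k$ and $\varepsilon>0$, there are a design with uniformly bounded surrogates, a local rule, and a constant $C_0$ with the following property. For every $\Lambda$, every $\Lambda$-network, every initial state, and every $T\ge C_0n$,

$$\frac1T\int_0^T\mathbb EV(x_t)\,dt\ \ge\ W\,g_\Lambda(\mathrm{OPT}/W-\varepsilon)-\varepsilon n. \tag{3}$$

Call a ratio $\alpha$ *achievable in time $T(n)$* if, for every $\varepsilon>0$, some design, local rule, and constant $C_0$ make the left side of (3) at least $\alpha\,\mathrm{OPT}-\varepsilon n$. This must hold for all $\Lambda$-networks, all initial states, and all $T\ge C_0T(n)$.

**Corollary 1:** If $n\le T(n)\le e^{o(n)}$, the largest ratio achievable in time $T(n)$ is $\alpha_\Lambda$.

*Proof:* Since $g_\Lambda(c)\ge\alpha_\Lambda c$, Theorem 2 achieves $\alpha_\Lambda$. If $\alpha>\alpha_\Lambda$, choose $I$ and $\theta$ with $\alpha\theta\,\mathrm{SDP}(I)>\mathrm{OPT}(I)$. Local rules are admissible on $J_N$, so Theorem 1a) with small $\varepsilon$ excludes $\alpha$. ■

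*Remarks:* (i) In Theorem 1b), the exactly uniform start may lie in the excluded null set. The theorem does show that an arbitrarily small bias away from it suffices. (ii) The converse does not cover designs that grow with $n$, infinite surrogates, or surrogates that couple users who share no term. (iii) The constants in Theorem 2 are very large. Its role is to show that Theorem 1 is sharp.

### E. Discussions

We compare with three lines of earlier work.

First, Raghavendra [5] proved that beating the basic SDP is NP-hard under the unique games conjecture. A recent preprint [7] reports this for Max-Cut without the conjecture. Such results bound running time only under a complexity assumption. They also cannot yield Theorem 1: unique games have arbitrarily bad integrality gaps [8], yet general algorithms beat those gaps in subexponential time [9].

Second, Jerrum [10] and Chen *et al.* [11] proved unconditional lower bounds for particular Metropolis chains. Those in [11] allow a fixed natural start and temperature schedules, which ours do not. Theorem 1 instead covers all finite auxiliary state spaces and surrogates, and finds the exact threshold. Surrogate objectives go back to non-oblivious local search [12]. Planting local distributions in a blown-up instance was used by Yoshida [13] for constant-time algorithms and the basic linear program. Our key step is to show that a *semidefinite* solution makes this planting preserve local maxima.

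Third, Theorem 2 draws on several known ideas. Liu *et al.* [14] analyze chains before mixing through entropy dissipation. Mei *et al.* [16] show that local maxima of constant-rank factorizations [15] nearly solve the Max-Cut SDP. Our rounding follows Raghavendra and Steurer [6]. Related guarantees are known for Langevin dynamics at a temperature vanishing with $n$ [17], for real-valued message passing [18], and for Metropolis chains on minor-free graphs [19].

## III. The Converse

### A. Construction of the Networks

Fix an optimal SDP solution $(p,\mu,\mathbf C)$ of $I$, and let

$$\mu_e^\theta=\theta\mu_e+(1-\theta)\bigotimes_{i\in e}p_i .$$

For each user $i$ of $I$ and each label $a$ with $p_i(a)>0$, create a *class* $(i,a)$ of $\lceil Np_i(a)\rceil$ users. The classes with a common $i$ form group $i$.

For each term $e$ and each $y\in[q]^k$, spread weight $Nw_e\mu_e^\theta(y)$ evenly over all tuples that take one user from each class $(i,y_i)$, $i\in e$. Give these terms the payoff $P_e$. This defines $J_N$.

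Since $\mu_e^\theta$ has marginals $p_i$, condition (1) holds. If every user plays its label, the objective is at least $\theta N\,\mathrm{SDP}(I)$.

### B. The Free Energy

The *profile* $\phi=(\phi_{i,a})$ of a state lists the empirical distribution of states in each class. Define

$$F(\phi)=\beta\sum_e w_e\,\mathbb E_{y\sim\mu_e^\theta}U_e(\phi_{i,y_i}:i\in e)+\sum_{i,a}p_i(a)\,\mathrm{Ent}(\phi_{i,a}).$$

The first summand equals $\beta H(x)/N$. Counting states by the method of types gives, uniformly over realizable profiles,

$$\pi(\text{profile}=\phi)=Z^{-1}e^{NF(\phi)+o(N)}, \tag{4}$$

where $Z$ normalizes $\pi$. There are only polynomially many realizable profiles.

Call $\phi$ *blind* if $\phi_{i,a}$ does not depend on $a$. On blind profiles, $F$ becomes

$$F_0(\phi)=\beta\sum_e w_eU_e(\phi_i:i\in e)+\sum_i\mathrm{Ent}(\phi_i).$$

The normalized performance $V/N$ is also a fixed continuous function of the profile. At a blind profile, it is the expected value of a random configuration of $I$. Hence

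$$V/N\le\mathrm{OPT}(I)\quad\text{at every blind profile.} \tag{5}$$

A *peak* of a function is a nonempty compact set $\mathcal M$ such that, on some neighborhood of $\mathcal M$, the function attains its maximum exactly on $\mathcal M$.

**Lemma 1:** Every peak of $F_0$ is a peak of $F$.

*Proof:* Entropy has infinite inward slope at the boundary, so a peak $\mathcal M$ of $F_0$ lies in the interior. Write $\phi_{i,a}=\bar\phi_i+\xi_{i,a}$ with $\sum_a p_i(a)\xi_{i,a}=0$, and expand $F$ in $\xi$. The linear terms vanish. Uniformly for $\bar\phi$ near $\mathcal M$,

$$F(\phi)=F_0(\bar\phi)+\theta Q_1(\xi)-Q_2(\xi)+O(\|\xi\|^3), \tag{6}$$

where

$$Q_1=\beta\sum_e w_e\sum_{\{i,j\}\subset e}\mathbb E_{y\sim\mu_e}U_e\big(\xi_{i,y_i},\xi_{j,y_j},\bar\phi_{e\setminus\{i,j\}}\big),\qquad Q_2=\frac12\sum_{i,a,s}p_i(a)\frac{\xi_{i,a}(s)^2}{\bar\phi_i(s)} .$$

The factor $\theta$ appears because the product part of $\mu_e^\theta$ contributes no quadratic term.

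Let $\gamma$ be a centered Gaussian vector with covariance $\mathbf C$, and put $\Xi_i=\sum_a\gamma_{i,a}\xi_{i,a}$. This is a random *blind* direction. Since $\xi$ is centered, for all $i,j\in e$, including $i=j$,

$$\mathbb E[\Xi_i\otimes\Xi_j]=\sum_{a,b}\mathbf C_{ia,jb}\,\xi_{i,a}\otimes\xi_{j,b}=\mathbb E_{y\sim\mu_e}[\xi_{i,y_i}\otimes\xi_{j,y_j}].$$

Therefore

$$Q_1-Q_2=\tfrac12\,\mathbb E\,\nabla^2F_0(\bar\phi)[\Xi,\Xi].$$

For $\bar\phi\in\mathcal M$ the right side is nonpositive, so $\theta Q_1-Q_2\le-(1-\theta)Q_2$. The form $Q_2$ is positive definite. By compactness, continuity, and (6), there is $c>0$ such that

$$F(\phi)\le F_0(\bar\phi)-c\|\xi\|^2$$

on a neighborhood of $\mathcal M$. The claim follows. ■

### C. Peaks Are Traps

**Lemma 2:** Let $\mathcal M$ be a peak of $F_0$ and let $\varepsilon>0$. There are $\kappa>0$ and an open neighborhood $\mathcal O$ of $\mathcal M$, among all profiles, with the following property. For large $N$, an admissible chain started uniformly among the states with any given realizable profile in $\mathcal O$ is $\kappa$-trapped with probability at least $1-e^{-\kappa N}$.

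*Proof:* Let $F^*$ be the value of $F$ on $\mathcal M$, and let $d(\phi)$ be the distance to $\mathcal M$. By Lemma 1 and (5), we can choose $\rho>0$ so that $F<F^*$ when $0<d\le2\rho$, and $V/N\le\mathrm{OPT}(I)+\varepsilon$ when $d\le 2\rho$.

Choose $\kappa>0$ such that $F\le F^*-5\kappa$ on the shell $\mathcal A=\{\rho\le d\le2\rho\}$. Put $\mathcal O=\{d<\rho,\ F>F^*-\kappa\}$. One jump changes the profile by $o(1)$, so the chain cannot leave $\{d<\rho\}$ without entering $\mathcal A$.

Let $\bar q\le e^{o(N)}$ bound the total jump rate. In stationarity, the flow into $\mathcal A$ equals the flow out, which is at most $\bar q\,\pi(\mathcal A)$. So the stationary chain visits $\mathcal A$ by time $T$ with probability at most $(1+\bar qT)\pi(\mathcal A)$.

Our initial law is $\pi$ conditioned on a profile $\phi\in\mathcal O$. By (4), its probability of visiting $\mathcal A$ by time $T$ is at most

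$$(1+\bar qT)\frac{\pi(\mathcal A)}{\pi(\text{profile}=\phi)}\le(1+\bar qT)e^{-4\kappa N+o(N)}.$$

Take $T=e^{\kappa N}$. ■

*Proof of Theorem 1a):* The set of global maximizers of $F_0$ is a peak. Apply Lemma 2, and select one initial state by averaging. ■

### D. Almost Every Start Is Trapped

Designs may have many symmetries, so we cannot simply assume that $F_0$ has nondegenerate critical points. Varying $\beta$ alone turns out to be enough.

**Lemma 3:** For all $\beta$ outside a set that is finite in every bounded interval, $F_0$ has finitely many critical points, and its Hessian is nonsingular at each of them.

The proof is in Appendix-A.

*Proof of Theorem 1b):* Take $\beta$ as in Lemma 3.

*Step 1: The fluid limit is blind.* The local field of a user depends only on its class and on the profile. The profile is therefore a Markov chain with jumps of size $O(1/N)$ and total rate $O(N)$. Its drift converges uniformly to a Lipschitz vector field. By Kurtz's theorem [22], it converges in probability, uniformly on bounded time intervals, to the solution of the corresponding differential equation.

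At a blind profile, the limiting local field of class $(i,a)$ is $h_i(s)=\sum_{e\ni i}w_eU_e(s,\phi_{e\setminus i})$, which does not depend on $a$. So the solution started at $\lambda$ stays blind and satisfies

$$\dot\phi_i(s)=\sum_{s'}\big[\phi_i(s')\Gamma_{s's}(\beta h_i)-\phi_i(s)\Gamma_{ss'}(\beta h_i)\big]. \tag{7}$$

The positive rates are bounded above and below, and they connect $S$. Hence for $t\ge1$ the solution stays in a compact subset of the interior.

*Step 2: It converges to a critical point.* We use the gradient structure described in [23]. Let $r_s=\phi_i(s)e^{-\beta h_i(s)}$, so that $\partial F_0/\partial\phi_i(s)=-\log r_s-1$. By (2), equation (7) reads

$$\dot\phi=M(\phi)\nabla F_0(\phi).$$

Here $M$ is block diagonal. Its $i$th block is the graph Laplacian on $S$ with edge weights

$$e^{\beta h_i(s)}\Gamma_{ss'}(\beta h_i)\,\frac{r_s-r_{s'}}{\log r_s-\log r_{s'}},$$

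extended by continuity when $r_s=r_{s'}$. Thus $M$ is locally Lipschitz, symmetric, and positive definite on the tangent space.

It follows that $F_0$ increases strictly along solutions except at critical points. There are finitely many of these, so every solution converges to one.

*Step 3: The limit is almost always a peak.* Let $\phi^\circ$ be a critical point that is not a local maximum. With $u=\phi-\phi^\circ$, the vector field is $Lu+R(u)$, where $L=M(\phi^\circ)\nabla^2F_0(\phi^\circ)$. The Lipschitz constant of $R$ tends to zero on small balls.

In the inner product given by $M(\phi^\circ)^{-1}$, the operator $L$ is self-adjoint and invertible, and it has a positive eigenvalue. Consider two solutions that stay in a small ball forever. Let $v_+$ and $v_-$ be the components of their difference in the positive and negative spectral subspaces. For some $c>0$,

$$\frac{d}{dt}\big(|v_+|^2-|v_-|^2\big)\ge c\big(|v_+|^2+|v_-|^2\big).$$

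Boundedness forces $|v_+|\le|v_-|$ at time zero. The starting points of such solutions therefore lie on a Lipschitz graph over a proper subspace, which is a null set.

The flow maps are bi-Lipschitz onto their images, by Gronwall's inequality. So the set of $\lambda$ attracted to $\phi^\circ$ is contained in a countable union of null sets. Every remaining $\lambda$ is attracted to a nondegenerate local maximum, and the basins of these maxima are open.

*Step 4: The chain is trapped.* Let $\lambda$ be attracted to such a maximum, and take $\mathcal O$ from Lemma 2. Choose $T_0$ with $\phi(T_0)\in\mathcal O$. By Step 1 and (5), with probability tending to one, $V/N\le\mathrm{OPT}(I)+\varepsilon$ on $[0,T_0]$ and the profile at $T_0$ lies in $\mathcal O$.

The initial law and the dynamics are invariant under permutations within classes. Given its profile, the state at $T_0$ is therefore uniform. Lemma 2 completes the proof. ■

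## IV. A Matching Design

### A. Optimality Conditions Before Equilibrium

Let each user hold $D$ coordinates in the grid $\{-1+\delta/2,-1+3\delta/2,\dots,1-\delta/2\}$, where $2/\delta\ge4$ is an integer. One coordinate moves by $\pm\delta$ at a time, at rate

$$q(x,x')=e^{(H(x')-H(x))/2}. \tag{8}$$

This is the third option of [1] with $\beta=1$, and it is a local rule. Let $\zeta(t)=1-t^2$.

**Lemma 4:** Suppose each $U_e$ is smooth on $[-2,2]^{kD}$, with partial derivatives of orders $0$ to $3$ bounded by $\bar U$. There are $\delta$ and $C_0$, depending only on $(k,D,\bar U)$, such that the following holds for every network, every initial state, and every $T\ge C_0n$. If $x$ is the state at a uniformly random time in $[0,T]$, then for every set $A$ of coordinates and every $x^*\in[-1,1]^{nD}$,

$$\mathbb E\sum_{b\in A}(x_b^*-x_b)\,\partial_bH\le5Dn, \tag{9}$$

$$\mathbb E\sum_{b,c\in A}\zeta(x_b)\zeta(x_c)\,\partial_b\partial_cH\le5Dn. \tag{10}$$

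The proof is in Appendix-B. The right sides do not depend on $\bar U$. For a strongly scaled surrogate, (9) and (10) are thus approximate first- and second-order optimality conditions.

We also need a form of the robustness of the basic SDP [6]. Let $\Sigma(\mu)=\sum_f\mu(f)1_f1_f^T$. Given $q\times K$ matrices $X_i$, stack those of a term into $X_e$, and let $G_e=X_eX_e^T$.

**Lemma 5:** If distributions $\mu_e$ satisfy $\|G_e-\Sigma(\mu_e)\|\le\tau$ for all $e$, then $\mathrm{SDP}\ge\sum_e w_e\mathbb E_{\mu_e}P_e-O(\tau)W$. The implied constant depends only on $q$ and $k$.

The proof is in Appendix-C.

### B. Design of the Markov Chain

In the rest of this section, $O(\cdot)$ hides constants depending only on $q$ and $k$. We may assume $\varepsilon<1$. Let $\eta$ be a sufficiently small multiple of $\varepsilon^2$.

User $i$ holds $X_i\in[-1,1]^{q\times K}$ and $z_i\in[-1,1]^m$, so $D=qK+m$. The matrices solve the relaxation, and the vectors select a rounding rule.

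*1) Relaxation:* Let $L=1+\eta^{-2}$ and

$$\Phi_P^0(G)=\max_{\mu}\big[\mathbb E_\mu P-L\|G-\Sigma(\mu)\|\big].$$

This function is concave and $L$-Lipschitz. Convolving it with a narrow smooth bump gives a smooth, concave, $L$-Lipschitz function $\Phi_P$ with $|\Phi_P-\Phi_P^0|\le\eta$. Its derivatives are bounded uniformly in $P$. Let $L_2$ bound the norm of its Hessian. Put $L_3=2\sqrt kL+2kL_2$ and $K=\lceil kqL_3/\eta\rceil$.

*2) Rounding rules:* Take a finite set $\mathcal N\subset[-1,1]^{q\times K}$ and smooth functions $\chi_v\ge0$, $v\in\mathcal N$, that sum to one on this cube. Choose their supports so small that replacing each $X_i$ by any $v_i$ with $\chi_{v_i}(X_i)>0$ changes $G_e$ by at most $\eta$.

List as $\psi^0,\dots,\psi^m$ all maps $\sum_v\chi_v(\cdot)\,a_v$, where each $a_v$ ranges over a fixed finite $\eta$-net of $\Delta([q])$. Put $V_e^j=P_e(\psi^j(X_i):i\in e)$.

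*3) Selection:* We encode an index in unary, as in [24]. With $i_1$ the first user of $e$, let

$$\sigma_e^0=V_e^0+\sum_{j=1}^m(V_e^j-V_e^{j-1})\frac{1+z_{i_1,j}}2-(m+1)\sum_{i,i'\in e}\ \sum_{j\ge j'}(z_{i,j}-z_{i',j'})_+ .$$

Obtain $\hat\sigma_e$ by replacing $t_+$ with $\varrho(t)=(t+\sqrt{t^2+\tau^2})/2$. The function $\varrho$ is convex and satisfies $t_+\le\varrho(t)\le t_++\tau$ and $t^2\varrho''(t)\le\tau$. Set

$$\sigma_e=\hat\sigma_e+\frac{\eta}{km}\sum_{i\in e}\|z_i\|^2 .$$

*4) Surrogate and readout:* Let

$$U_e=\beta_1\Phi_{P_e}(G_e)+\beta_2\sigma_e .$$

User $i$ plays $\psi^j(X_i)$, where $j$ is the number of positive coordinates of $z_i$. We choose $\tau$ small, then $\beta_2$ large, then $\beta_1$ much larger. Finally, Lemma 4 supplies $\delta$ and $C_0$. No choice depends on the network.

### C. Performance Analysis

*Proof of Theorem 2:* We may assume $W\ge\varepsilon n$, since otherwise (3) is trivial. Expectations refer to the time-averaged law.

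*Step 1: The matrices solve the relaxation.* Apply Lemma 4 to matrix coordinates. The selection terms contribute at most $C'\beta_2n$ in absolute value to (9) and (10), where $C'$ does not depend on $\beta_1$ or the network. For $\beta_1\ge(5D+C'\beta_2)/\eta$, both inequalities hold with $\sum_ew_e\Phi_{P_e}(G_e)$ in place of $H$ and $\eta n$ on the right.

Let $B_e=\nabla\Phi_{P_e}(G_e)$. Let $\mu_e$ attain the maximum in $\Phi^0_{P_e}(G_e)$, and put $r_e=\|G_e-\Sigma(\mu_e)\|$. Taking all matrix coordinates and $x^*=0$ in (9) gives

$$-2\,\mathbb E\sum_ew_e\langle B_e,G_e\rangle\le\eta n. \tag{11}$$

Let $f^*$ be optimal and put $\Sigma_e^*=1_{f_e^*}1_{f_e^*}^T$. Fix a column $j$, and apply (10) to the entries $X_i(f_i^*,j)$, $i\in[n]$.

Let $u$ be column $j$ of $X_e$, and let $v$ be the entrywise product of $1_{f_e^*}$ and $\zeta(u)$. Then $\|v\|\le\sqrt k$ and $\|v-1_{f_e^*}\|\le\|u\|^2$. The contribution of term $e$ is $w_e$ times

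$$2\langle B_e,vv^T\rangle+\nabla^2\Phi_{P_e}[uv^T+vu^T,\,uv^T+vu^T]\ \ge\ 2\langle B_e,\Sigma_e^*\rangle-2L_3\|u\|^2 .$$

Summed over the columns, $\|u\|^2$ gives $\operatorname{tr}G_e\le kq(1+r_e)$. Averaging over $j$ yields

$$\mathbb E\sum_ew_e\langle B_e,\Sigma_e^*\rangle\le\eta n+\eta\,\mathbb E\sum_ew_e(1+r_e). \tag{12}$$

By concavity,

$$P_e(f_e^*)-\eta\le\Phi_{P_e}(\Sigma_e^*)\le\mathbb E_{\mu_e}P_e-Lr_e+\eta+\langle B_e,\Sigma_e^*-G_e\rangle .$$

Together with (11) and (12), this gives

$$\mathbb E\sum_ew_e\big(\mathbb E_{\mu_e}P_e-\eta^{-2}r_e\big)\ge\mathrm{OPT}-O(\eta)n. \tag{13}$$

In particular, $\mathbb E\sum_ew_er_e=O(\eta^2)n$. The terms with $r_e>\eta$ therefore have expected weight $O(\eta)n$.

*Step 2: One rounding rule is good.* Build an auxiliary $\Lambda$-network on the users $\mathcal N\times[\ell]$, where $\ell\ge k^2/\eta$. For each term $e=(i_1,\dots,i_k)$, each state $x$ with $r_e\le\eta$, and each $(v_1,\dots,v_k)\in\mathcal N^k$, take the weight

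$$w_e\Pr(x)\prod_{l}\chi_{v_l}(X_{i_l}).$$

Spread it evenly over the tuples $((v_1,c_1),\dots,(v_k,c_k))$ with distinct $c_l$, and use the payoff $P_e$. Condition (1) can be restored by a rescaling, which does not affect the ratios defining $g_\Lambda$.

The total weight lies between $W-O(\eta)n$ and $W$. Give user $(v,c)$ the matrix $v$. By Lemma 5 and (13), the SDP value is at least $\mathrm{OPT}-O(\eta)n\ge\mathrm{OPT}-\varepsilon W$. The optimum of the auxiliary network is thus at least $Wg_\Lambda(\mathrm{OPT}/W-\varepsilon)-O(\eta)n$.

In an optimal configuration, let $a_v$ be the empirical action distribution of the copies of $v$, rounded to the net. This rounding costs $O(\eta)n$, as does sampling the copies with replacement. The discarded terms have nonnegative payoffs. Hence some fixed index $j^*$ satisfies

$$\mathbb E\sum_ew_eV_e^{j^*}\ge Wg_\Lambda(\mathrm{OPT}/W-\varepsilon)-O(\eta)n. \tag{14}$$

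*Step 3: The selection does as well.* Let $c_1=(m+1)(km)^2$, so that $\sigma_e^0-c_1\tau\le\hat\sigma_e\le\sigma_e^0$. Apply (9) to all selection coordinates. As the target, give every user $j^*$ entries $+1$ followed by entries $-1$. At this target, $\sigma_e^0=V_e^{j^*}$.

The function $\hat\sigma_e$ is concave in $z$, and the quadratic part of $\sigma_e$ changes the directional derivative by at most $4\eta$. Therefore

$$\mathbb E\sum_ew_e\sigma_e^0\ge\mathbb E\sum_ew_eV_e^{j^*}-\big(c_1\tau+4\eta+5D/\beta_2\big)n. \tag{15}$$

Next apply (10) to the same coordinates. Since $|\zeta(s)-\zeta(t)|\le2|s-t|$ and $t^2\varrho''(t)\le\tau$,

$$\frac{2\eta}{km}\,\mathbb E\sum_ew_e\sum_{i\in e}\sum_j\zeta(z_{i,j})^2\le\big(4c_1\tau+5D/\beta_2\big)n. \tag{16}$$

We have $1-|t|\le\zeta(t)$ on $[-1,1]$, and the Lipschitz constant of $\sigma_e^0$ in $z$ depends only on $k$ and $m$. Take $\tau$ and $1/\beta_2$ small enough. By (16) and the Cauchy–Schwarz inequality, replacing every $z_{i,j}$ by its sign then changes the left side of (15) by at most $\eta n$. Here zero counts as negative.

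Consider a sign vector. If the penalty in $\sigma_e^0$ vanishes, all users of $e$ encode the same index $j$, and $\sigma_e^0=V_e^j$ is the true payoff. Otherwise the penalty is at least $2(m+1)$, and $\sigma_e^0<0$. In both cases the true payoff is at least $\sigma_e^0$. Combining this with (14) and (15) proves (3). ■

## V. Applications

### A. Case 1: Channel Assignment

Suppose interference is pairwise, and a pair of access points earns its weight when the two use different channels. With two channels, the basic SDP is the relaxation of Goemans and Williamson [3], whose integrality ratio is $0.878\ldots$ [3], [4]. By Corollary 1, this is exactly the best ratio achievable by finite-state Markov approximation in subexponential time.

A small example already shows the obstruction. Let $I$ be a triangle with equal weights. Then $\mathrm{OPT}/W=2/3$. Uniform marginals with disagreement probability $3/4$ are SDP-feasible. The network $J_N$ has just six classes of access points. For $\theta$ near one, it holds every design to about $8/9$ of the optimum or less, in the sense of Theorem 1.

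### B. Case 2: Link Scheduling

Consider a conflict graph of maximum degree $d$, with link weights in $(0,1]$. Give each link a term that pays one when the link attempts transmission and no neighbor does. Let its weight be the link weight divided by $d+1$, and pad it with dummy users to $k=d+1$.

The successful links always form an independent set, and $(d+1)\mathrm{OPT}$ is the maximum weight of such a set. Corollary 1 therefore applies to the class generated by these payoffs. The CSMA chain itself enforces conflicts as hard constraints, so it lies outside our class of designs.

## VI. Conclusion

For sums of bounded local terms, the ratio that finite-state Markov approximation can guarantee from all initial states in subexponential time is the integrality ratio of the basic SDP. The cause is a second-order effect. A semidefinite solution lets blind perturbations imitate every perturbation toward the planted optimum. A profile that is stable against the former is then stable against the latter.

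Three questions remain open. Does the converse hold from the exactly uniform start? How fast must the memory or $\beta$ grow with $n$ to escape it? Can the linear time in Theorem 2 be made polylogarithmic?

## Appendix

### A. Proof of Lemma 3

We use two published results.

1) *Curve selection* [21]: through a non-isolated point of a real-analytic set passes a nonconstant real-analytic arc contained in the set.
2) *Ax's theorem* [20]: let $y_1,\dots,y_r$, $r\ge1$, be complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Fix $s_0\in S$. For interior $\phi$, put $u_{i,s}=\log(\phi_i(s)/\phi_i(s_0))$. Then $\phi$ is a rational function of the $e^{u_{i,s}}$, and $\phi$ is critical exactly when

$$u_{i,s}=\beta\big(h_i(s)-h_i(s_0)\big)\quad\text{for all } i,s. \tag{17}$$

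The fields $h_i$ are polynomials in $\phi$. The Hessian determinant of $F_0$ is a polynomial in $\beta$ whose coefficients are rational in $\phi$. Its constant term never vanishes, because entropy has a negative definite Hessian.

Let $\mathcal Z$ be the real-analytic set of pairs $(\beta,\phi)$, $\beta\in\mathbb R$, that satisfy (17) and have a singular Hessian. Suppose $\mathcal Z$ contains a nonconstant analytic arc, and regard all quantities as power series along it. The determinant equation makes $\beta$ algebraic over $\mathbb C(e^u)$. By (17), so is every $u_{i,s}$.

Choose a $\mathbb Q$-basis $y_1,\dots,y_r$ from the series $u_{i,s}-u_{i,s}(0)$. Every $e^{u_{i,s}}$ is algebraic over $\mathbb C(e^y)$. So $\mathbb C(y,e^y)$ has transcendence degree at most $r$, and Ax's theorem forces $r=0$.

Thus $\phi$ is constant along the arc. Then $\beta$ is a root of a fixed nonzero polynomial, so it is constant too. This contradiction shows that $\mathcal Z$ is discrete.

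For bounded $\beta$, (17) confines the critical points to a compact subset of the interior. The corresponding part of $\mathcal Z$ is compact, hence finite. For every other $\beta$, the critical points are nondegenerate, hence isolated, hence finite in number. ■

### B. Proof of Lemma 4

The argument combines entropy dissipation, as in [14], with a discrete form of the classical Bogoliubov inequality [25]. Here $C$ and $O(\cdot)$ depend only on $(k,D,\bar U)$. By (1), the derivatives of $H$ of orders one to three and the rates (8) are bounded by $C$.

*Dissipation.* Let $\nu$ be the law at a time $t>0$. Let $x^b$ be $x$ with coordinate $b$ raised by $\delta$. When $x^b$ is in the grid, put $a=\nu(x)q(x,x^b)$ and $a'=\nu(x^b)q(x^b,x)$. The relative entropy of $\nu$ with respect to $\pi$ decreases at the rate

$$\mathcal I=\sum_{b,x}(a-a')\log\frac a{a'}\ \ge\ \sum_{b,x}\frac{(a-a')^2}{a+a'} .$$

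Consequently,

$$\int_0^T\mathcal I\,dt\le\log\frac1{\min\pi}\le n\big(D\log(2/\delta)+2\bar U\big). \tag{18}$$

Write $\mathcal E$ for any quantity of the form $Cn(\delta+\delta^{-3}\mathcal I)$.

*Summation by parts.* Let $v$ be a polynomial of degree at most three with coefficients bounded by two. With $\mathbf e_b$ the $b$th unit vector, define

$$\Theta_b(x,s)=v(x_b+s/2)\,e^{(H(x+s\mathbf e_b)-H(x))/2},\qquad y_b(x)=\frac{\Theta_b(x,\delta)-\Theta_b(x,-\delta)}{\delta}.$$

Then $y_b=v(x_b)\partial_bH+v'(x_b)+O(\delta)$. For any function $Y$,

$$\mathbb E_\nu[y_bY]=\frac1\delta\sum_xv(x_b+\delta/2)\big[aY(x)-a'Y(x^b)\big]+\text{boundary terms}. \tag{19}$$

The boundary terms come from the two ends of the grid. They carry the factors $v(1)$ and $-v(-1)$, respectively.

*First order.* Take $Y=1$ and polynomials $v_b$ with $v_b(1)\le0\le v_b(-1)$. The boundary terms are nonpositive. By the Cauchy–Schwarz inequality, $\sum_{b,x}|a-a'|\le C\sqrt{n\mathcal I}$. Hence

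$$\mathbb E_\nu\sum_{b\in A}\big(v_b(x_b)\partial_bH+v_b'(x_b)\big)\le\mathcal E. \tag{20}$$

With $v_b(s)=x_b^*-s$, this bounds the left side of (9), under $\nu$, by $Dn+\mathcal E$.

*Second order.* Take $v=\zeta$ and $Y=\sum_{c\in A}y_c$. The boundary terms vanish. Summing (19) over $b\in A$ and rearranging gives

$$\mathbb E_\nu Y^2+\mathbb E_\nu\sum_{b\in A}\Theta_b(x,\delta)\frac{Y(x^b)-Y(x)}\delta=\frac1\delta\sum_{b\in A}\sum_x\zeta(x_b+\delta/2)(a-a')Y(x^b). \tag{21}$$

Let $\omega_{bc}$ be $1_{\{b=c\}}$ plus the total weight of the terms containing the owners of both $b$ and $c$. Then $\sum_c\omega_{bc}\le1+kD$.

The derivatives $\partial_b\partial_s\Theta_c$, $\partial_b^2\partial_s\Theta_c$, and $\partial_b\partial_s^2\Theta_c$ are $O(\omega_{bc})$. Indeed, for $b\ne c$, each of their summands contains a mixed derivative or difference of $H$ in both coordinates. Therefore

$$\frac{y_c(x^b)-y_c(x)}{\delta}=\partial_b\big(\zeta(x_c)\partial_cH+\zeta'(x_c)\big)+O(\delta\omega_{bc}),$$

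and the first summand on the right is $O(\omega_{bc})$. In particular, $|Y(x^b)-Y(x)|\le C\delta$.

By the Cauchy–Schwarz inequality, the right side of (21) is at most

$$C\delta^{-1}\sqrt{n\mathcal I\,(\mathbb E_\nu Y^2+\delta^2)}\ \le\ \mathbb E_\nu Y^2+\delta^2+C\delta^{-2}n\mathcal I .$$

Cancel $\mathbb E_\nu Y^2$ and use $\Theta_b(x,\delta)=\zeta(x_b)+O(\delta)$. Writing $\zeta_b=\zeta(x_b)$, we obtain

$$\mathbb E_\nu\Big[\sum_{b,c\in A}\zeta_b\zeta_c\,\partial_b\partial_cH+\sum_{b\in A}\big(\zeta_b\zeta_b'\,\partial_bH+\zeta_b\zeta_b''\big)\Big]\le\mathcal E .$$

Add (20) with $v_b=-\zeta\zeta'$. The left side of (10), under $\nu$, is then at most $\mathbb E_\nu\sum_{b\in A}(\zeta_b')^2+\mathcal E\le4Dn+\mathcal E$.

Finally, average over time. Choose $\delta$ small and then $C_0$ large. By (18), the average of $\mathcal E$ is at most $n$ whenever $T\ge C_0n$. ■

### C. Proof of Lemma 5

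Ignore users that lie in no term. Let $p_i$ be the marginal at $i$ of any one $\mu_e$ with $e\ni i$. All other such marginals are within $O(\tau)$ of it, since each is close to the diagonal of $X_iX_i^T$.

Let $\mathbf 1$ be the all-ones vector in $\mathbb R^q$, and put $Y_i=(\mathrm{Id}-p_i\mathbf 1^T)X_i$. Then $\mathbf 1^TY_i=0$ and

$$Y_eY_e^T=\Sigma(\mu_e)-p_ep_e^T+O(\tau).$$

The symmetric matrix $E_i=\operatorname{diag}(p_i)-p_ip_i^T-Y_iY_i^T$ is $O(\tau)$ and annihilates $\mathbf 1$. Stack the $p_i$ and $Y_i$, and let

$$\mathbf M=pp^T+YY^T+\operatorname{diag}(E_i).$$

Its submatrix on a term is $\mathbf M_e=\Sigma(\mu_e)+O(\tau)$. This submatrix is the image under the linear map $\Sigma$ of the signed measure

$$f\mapsto\prod_{i\in e}p_i(f_i)+\sum_{\{i,j\}\subset e}(Y_iY_j^T)(f_i,f_j)\prod_{l\in e\setminus\{i,j\}}p_l(f_l).$$

The map $\Sigma$ has a bounded right inverse on its range. So $\mathbf M_e=\Sigma(\mu_e')$ for some signed measure $\mu_e'=\mu_e+O(\tau)$. Its marginals are the $p_i$.

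Mix each $\mu_e'$ with the uniform distribution, giving the latter weight $t=C\tau$ for a large constant $C$. If $t>1$, the lemma is trivial. Otherwise the mixtures are probability distributions with consistent marginals. With $u$ the stacked uniform marginals, their covariances are the submatrices of

$$t(1-t)(p-u)(p-u)^T+(1-t)YY^T+\operatorname{diag}\Big((1-t)E_i+\frac tq\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}{q}\Big)\Big).$$

For large $C$, all three summands are positive semidefinite. We have thus found a feasible solution whose value is within $O(\tau)W$ of $\sum_ew_e\mathbb E_{\mu_e}P_e$. ■
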